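# Stationary Linear Programs on $\mathbb Z^3$: Universality, Undecidability, and Transfinite Limiting Lagrangeans

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary system consists of finitely many linear inequalities with rational coefficients, repeated at every point of $\mathbb Z^d$. Its unknowns are real, and are subject to no boundary condition and no growth restriction. Let the right-hand side depend affinely on finitely many parameters. We show that, for each $d\ge3$, the sets of parameters for which such systems are consistent are exactly the convex sets that are effectively analytic ($\Sigma^1_1$).

Consistency is therefore undecidable for $d\ge 3$, and in fact $\Sigma^1_1$-complete. It admits no theorem of the alternative whose certificates lie in a complete separable metric space and are checked by a Borel condition.

We also determine how often Jeroslow's limiting operation must be repeated to close the duality gap of such a program. Iteration through all the computable ordinals always suffices, and there is a single program on $\mathbb Z^3$ for which no shorter iteration does. The case $d=2$ is left open.

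**Key Words:** 1) Limiting Lagrangean; 2) Infinite linear programming; 3) Farkas lemma; 4) Translation invariance; 5) Undecidability.

---

We study infinitely-constrained linear systems

$$\text{(S)}\qquad \sum_g A_g\,x(p+g)\ \ge\ b+B\xi\qquad\text{for all }p\in\mathbb Z^d .$$

Here $g$ ranges over a finite subset of $\mathbb N^d$, the data $A_g,b,B$ are rational, $x$ is an unknown real vector-valued function, and $\xi\in\mathbb R^k$ is a parameter. We call (S) *stationary*, and write $C(\mathrm S)$ for the set of $\xi$ at which it is consistent. For $k=1$ there is an associated linear program

$$\text{(P)}\qquad \inf\ \xi\quad\text{subject to (S)},$$

whose value we denote $v(P)$.

For infinitely many constraints in finitely many unknowns, Jeroslow [9], strengthening work of Blair [3], showed that one limit repairs Lagrangean duality. Every consequence of a consistent system becomes a finite nonnegative combination of the constraints after an arbitrarily small perturbation in one fixed direction. He also discussed when this direction is computable. One would like to know whether a duality theory of this kind survives when there are infinitely many unknowns as well.

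Stationary systems are the natural test, and they look tame. If (S) has a bounded solution, then averaging over large cubes gives a constant solution, which ordinary linear programming will find. On the half-line $p\in\mathbb N$, with unbounded solutions allowed, Karimov, Ouaknine and Worrell [10] recently proved that consistency is decidable, and it is NP-complete [15].

Our main result (Theorem 1 of Section 3) is that, for $d\ge3$,

$$\text{the sets } C(\mathrm S)\text{ are exactly the convex }\Sigma^1_1\text{ subsets of }\mathbb R^k .$$

The same holds with $\mathbb N^d$ in place of $\mathbb Z^d$. Thus the two obvious necessary conditions are sufficient, and finiteness and symmetry of the data impose no further restriction. In Section 4 we deduce undecidability and the absence of a Borel Farkas lemma. We also show that the worst-case number of Jeroslow limits is exactly $\omega_1^{CK}$, the least noncomputable ordinal.

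The difficulty in the proof is that a computation needs a place to start. The solution set of (S) is convex and translation invariant, so any mark placed at a lattice point can be smeared out by averaging. Our method is to let the computation take place among the *directions* to infinity, which translations do not move. We identify $\mathbb Z^D$ with a multiplicative group of rational slopes. Shifts then become dilations, and the origin becomes the slope $1$. Stationary inequalities can enforce both, with errors that vanish at infinity.

For related work, see Berger's removal of the origin from the domino problem [2], Harel's $\Sigma^1_1$-complete tiling problems [7], and the characterization of entropies by computability in [8]. These concern finite alphabets, where solutions cannot be averaged. Integer unknowns also lead to undecidability, already on the half-line [15]. Transfinite phenomena in infinite matching duality are studied in [1], and iterated closures of convex sets in [11] and [4]. Finitely supported multipliers for (S) correspond to positive elements of polynomial modules, for which see [6] and the decision procedures of [5].

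## Section 1: Convex Sets Described by Null Sequences

A set $C\subseteq\mathbb R^k$ is $\Sigma^1_1$ if it is the projection of a subset of $\mathbb R^k\times\mathbb N^{\mathbb N}$ whose complement is the union of a computable list of basic open sets. This class contains the arithmetically definable sets. It is closed under finite unions and intersections, quantifiers over integers, and existential quantifiers over real sequences. For these and the other standard facts of recursion theory used below, see [14].

For such a $C$ there are a computable tree $T$ of finite sequences of natural numbers, and computably given compact rational boxes $I_\sigma$ for $\emptyset\ne\sigma\in T$, with the following properties. The boxes decrease along $T$, we have $\operatorname{diam}I_\sigma\le2^{-|\sigma|}$, and

$$(1)\qquad \xi\in C\iff \xi\text{ lies in all the boxes along some infinite branch of }T .$$

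To obtain $T$, let a node of length $m$ code $m$ such nested boxes together with $m$ integers. Discard the node, and its extensions, if the product of the last box with the cylinder of those integers lies in one of the first $m$ listed open sets.

Call a countable family of numbers *null* if, for each $\varepsilon>0$, only finitely many of them exceed $\varepsilon$ in absolute value.

**Lemma 1:** Let $C\subseteq\mathbb R^k$ be convex and $\Sigma^1_1$. There are recursively enumerable sets $\Gamma_+,\Gamma_-\subseteq\mathbb N^3$ such that $\xi\in C$ if and only if some null sequence $x(0),x(1),\dots$ satisfies

$$(2)\qquad x(0)=1,\qquad x(j)=\xi_j\quad(1\le j\le k),$$

$$(3)\qquad \pm\big(x(i)+x(j)+x(l)\big)\ge0\qquad\text{for all }(i,j,l)\in\Gamma_\pm .$$

**Proof:** We first allow, in place of (3), any computable list of homogeneous rational linear inequalities, each with finitely many terms.

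For every finite sequence $\sigma$ and every $j\in\mathbb N$, introduce a vector $\rho_{\sigma,j}\in\mathbb R\times\mathbb R^k$. Write $\rho_{\sigma,0}=(\mu_\sigma,m_\sigma)$, and let $\sigma j$ be the extension of $\sigma$ by $j$. Require $\rho_{\emptyset,0}=(1,\xi)$ and

$$(4)\qquad \begin{aligned}&\rho_{\sigma,j}=\rho_{\sigma j,0}+\rho_{\sigma,j+1},\\ &\rho_{\sigma,0}=0&&\text{if }\sigma\notin T,\\ &\mu_\sigma\ge0,\quad m_\sigma\in\mu_\sigma I_\sigma&&\text{if }\emptyset\neq\sigma\in T.\end{aligned}$$

Fix a computable bijective numbering $\#\sigma$ of the finite sequences, with $\#\emptyset=0$. The unknowns required to be null are the coordinates of the vectors $2^{-\#\sigma}\rho_{\sigma,j}$.

Suppose $\xi\in C$, and take a branch as in (1). Put $\rho_{\sigma,j}=(1,\xi)$ if $\sigma$ is on the branch and the next entry of the branch is at least $j$. Put $\rho_{\sigma,j}=0$ otherwise. Then (4) holds, and the scaled family is null.

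Conversely, suppose a null solution is given. For each $\sigma$ we have $\rho_{\sigma,j}\to0$ as $j\to\infty$, so

$$(5)\qquad (\mu_\sigma,m_\sigma)=\sum_{j}(\mu_{\sigma j},m_{\sigma j}).$$

Hence there is a random infinite branch of $T$ which passes through $\sigma$ with probability $\mu_\sigma$. Let $\Xi\in C$ be the point that it determines.

For $\emptyset\ne\sigma\in T$, the vector $m_\sigma$ is the absolutely convergent sum of the $m_\tau$ over the extensions $\tau$ of any given length $N$. Each $m_\tau$ is within $2^{-N}\mu_\tau$ of $\mathbb E[\Xi;\tau]$, the integral of $\Xi$ over the branches through $\tau$. Therefore $m_\sigma=\mathbb E[\Xi;\sigma]$. By (5) at the root, every affine function $\ell$ satisfies

$$(6)\qquad \ell(\xi)=\sum_j\mathbb E[\ell(\Xi);(j)].$$

We finish with the familiar barycenter argument (compare [16]). Let $\mathcal A$ be an affine subspace of least dimension that contains $\Xi$ almost surely. By (6), $\xi\in\mathcal A$. If $\xi\notin C$, there is an affine $\ell$, nonconstant on $\mathcal A$, with $\ell(\xi)=0$ and $\ell\ge0$ on $C\cap\mathcal A$. Then (6) gives $\ell(\Xi)=0$ almost surely, contrary to the choice of $\mathcal A$. Thus $\xi\in C$.

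It remains to reach the form (3). After clearing denominators, write the $h$-th inequality as $y_1+\dots+y_L\ge0$, where each term is an unknown or its negative, with repetitions allowed. Adjoin the following new unknowns:

- $2^{-N}y$, for every old unknown $y$ and every $N\ge1$;
- for each $h$, the partial sums of $2^{-N}y_1+\dots+2^{-N}y_L$, where $N\ge 1$ is chosen so that $L2^{-N}\le2^{-h}$;
- an unknown equal to zero, and the negatives of all the unknowns.

The enlarged family is null if and only if the old one is. Each new unknown is defined by an equation $x(i)+x(j)+x(l)=0$, with repeated indices allowed. The $h$-th inequality says that its last partial sum, plus zero, plus zero, is nonnegative. A computable renumbering, beginning with the coordinates of $\rho_{\emptyset,0}$, gives (2) and (3).

Q.E.D.

## Section 2: A Finite System With an Origin

Fix $C$ and $\Gamma_\pm$ as in Lemma 1. We use the Davis–Putnam–Robinson–Matiyasevich theorem [12], that every recursively enumerable set of integer tuples is the projection of the set of integer zeros of a polynomial with integer coefficients. It provides $D\ge3$ and $Q_\pm\in\mathbb Z[q_1,\dots,q_D]$ such that

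$$\Gamma_\pm=\{(q_1,q_2,q_3)\mid q\in\mathbb Z^D,\ Q_\pm(q)=0\}.$$

Consider the five polynomials

$$P_\pm=Q_\pm^2,\qquad P_1=q_2^2+\dots+q_D^2,\qquad P_2=(q_1-q_2)^2,\qquad P_3=(q_1-q_3)^2,$$

and let $N$ exceed all their total degrees. Write $\nabla_if(q)=f(q)-f(q-e_i)$.

Our intermediate system has an unknown constant $M$ and nine unknown functions on $\mathbb Z^D$. These are $X_1,X_2,X_3,Z$, and $H_\iota$ for $\iota\in\{+,-,1,2,3\}$. The *local conditions*, imposed at every $q$, are

$$(7)\qquad \nabla_iX_\nu=0\quad(i\ne\nu),\qquad\qquad \nabla_i^NH_\iota=0\quad(\text{all }i,\iota),$$

$$(8)\qquad |X_1-X_\nu|\le H_\nu\quad(\nu=2,3),$$

$$(9)\qquad \pm(X_1+X_2+X_3)+H_\pm\ge0,$$

$$(10)\qquad |X_1|\le Z+H_1 .$$

There are also finitely many *anchors*:

$$(11)\qquad \begin{aligned}&H_\iota(q)=M\,P_\iota(q)\quad\text{for }q\in\{0,\dots,N-1\}^D,\\ &X_1(0)=1,\qquad X_1(je_1)=\xi_j\quad(1\le j\le k).\end{aligned}$$

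We denote the nine functions collectively by $f=(f_a)$. Conditions (7)–(10) amount to finitely many inequalities of the form

$$(12)\qquad \sum_{a,g}c_{a,g}\,f_a(q-g)\ge0\qquad\text{for all }q\in\mathbb Z^D,$$

with finitely many offsets $g\in\mathbb N^D$. Each anchor has the form $f_a(q)=\ell(\xi,M)$, with $\ell$ rational and affine.

The next two lemmas show that membership in $C$ yields approximate solutions in a strong sense, and follows from approximate solutions in a weak sense.

**Lemma 2:** Let $\xi\in C$. There are a constant $M$, a null sequence $x$, and finitely supported functions $f^R$, for $R=1,2,\dots$, such that:

(i) the anchors hold for all large $R$;

(ii) the left side of each inequality (12) is at least $-\varepsilon_R$ at every $q$, where $0\le\varepsilon_R\to0$;

(iii) $0\le Z^R(ie_1)\le|x(i)|$ for $i\ge0$, and $Z^R$ vanishes at all other points.

**Proof:** Take $x$ from Lemma 1, and put $x(i)=0$ for $i<0$. Set $M=3\sup|x(i)|$, $X_\nu(q)=x(q_\nu)$ and $H_\iota=MP_\iota$. Let $Z(ie_1)=|x(i)|$, and let $Z=0$ off the first axis.

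Then (7) and (11) hold. Each of (8)–(10) holds where its polynomial vanishes, by construction and by (3). Elsewhere that polynomial is at least $1$, and the inequality holds by the choice of $M$.

Let $\psi:\mathbb R^D\to[0,1]$ be smooth, compactly supported, and equal to $1$ near the origin. Put $f^R(q)=\psi(q/R)f(q)$. Properties (i) and (iii) are immediate, and (8)–(10) are preserved exactly.

Since $X_\nu$ is bounded, $\nabla_iX_\nu^R=O(1/R)$ uniformly for $i\ne\nu$. An $N$-th difference is bounded by the supremum of the corresponding $N$-th derivative. Leibniz's rule therefore gives $\nabla_i^NH_\iota^R=O(R^{\deg P_\iota-N})$ uniformly. This proves (ii).

Q.E.D.

**Lemma 3:** Let $M\in\mathbb R$, and let $f^1,f^2,\dots$ be functions on $\mathbb Z^D$. Suppose that each anchor, and each local condition at each fixed $q$, holds with an error tending to zero. Suppose also that for every $\varepsilon>0$ there is a $\kappa$ with

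$$(13)\qquad \limsup_{m\to\infty}Z^m(ie_1)\le\varepsilon+\kappa2^{-i}\qquad\text{for all }i\ge0 .$$

Then $\xi\in C$.

**Proof:** The equation $\nabla_i^NH=0$ determines $H$ on a line from $N$ consecutive values, and $MP_\iota$ satisfies this equation. Any fixed $q$ is reached from the box in (11) by finitely many applications of these recurrences. Hence $H^m_\iota(q)\to MP_\iota(q)$ for every $q$.

Put $x^m(i)=X_1^m(ie_1)$. By (7), $X_\nu^m(q)-X_\nu^m(q')\to0$ whenever $q_\nu=q'_\nu$. Combining this with (8) at the points $i(e_1+e_\nu)$, where $P_\nu=0$, we obtain

$$(14)\qquad X^m_\nu(q)-x^m(q_\nu)\to0\qquad\text{for all }q\text{ and }\nu=1,2,3 .$$

Since $P_1(ie_1)=0$, (10) and (13) give $\limsup_m|x^m(i)|\le\varepsilon+\kappa2^{-i}$ for $i\ge0$. Along a subsequence, therefore, $x^m(i)$ converges to a finite limit $x(i)$ for every $i\ge0$. As $\varepsilon$ is arbitrary, $x$ is null.

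The anchors give (2). Applying (9) and (14) at the zeros of $Q_\pm$ gives (3). By Lemma 1, $\xi\in C$.

Q.E.D.

## Section 3: The Main Result

We now work on $\mathbb Z^3$, with points $p=(t,s,n)$. Since equations are pairs of inequalities, a stationary system can require an unknown function to be unchanged, or to be halved, by a given translation. We first show that it can require an inequality to hold in the limit.

Let $G(p)$ be a rational affine expression in $\xi$ and the values of the unknowns at $p$. Let $u,v\in\mathbb N^3$ be linearly independent. We write $[G;u,v]$ for the following stationary conditions, in three new unknowns $E,U,V$:

$$(15)\qquad \begin{aligned}&-G\le E\le U+V,\qquad &&E(p+u)=E(p),\\ &U(p+u)=\tfrac12U(p),\qquad &&U(p+v)=U(p),\qquad V(p+v)=\tfrac12V(p).\end{aligned}$$

**Lemma 4:** (a) If (15) holds on $\mathbb N^3$, then

$$\liminf_{m\to\infty}\ \inf_{i\ge0}\,G(iu+mv)\ge0.$$

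(b) Let $G$ be given on $\mathbb Z^3$, and put $E(p)=\sup_{i\in\mathbb Z}(-G(p+iu))^+$. Suppose that, for each $p$, the sequence $E(p+mv)$ is bounded for $m\in\mathbb Z$ and tends to zero as $m\to+\infty$. Then (15) holds on $\mathbb Z^3$ for suitable $U,V$.

**Proof:** (a) For all $i,j,m\ge0$,

$$-G(iu+mv)\le E(iu+mv)=E(ju+mv)\le2^{-j}U(0)+2^{-m}V(ju).$$

Take the supremum over $i$, let $m\to\infty$, and then let $j\to\infty$.

(b) Choose a linear functional $\lambda$ with $\lambda(u)=1$ and $\lambda(v)=0$. Put $U(p)=2^{-\lambda(p)}$ and

$$(16)\qquad V(p)=\sup_{m\in\mathbb Z}\ 2^m\big(E(p+mv)-U(p)\big)^+ .$$

The terms vanish for large positive $m$ and are bounded for negative $m$, so $V$ is finite. Re-indexing gives $V(p+v)=V(p)/2$, and the term $m=0$ gives $E\le U+V$. The other conditions are immediate.

Q.E.D.

**Theorem 1:** Let $d\ge3$ and $C\subseteq\mathbb R^k$. There is a stationary system on $\mathbb Z^d$ with $C(\mathrm S)=C$ if and only if $C$ is convex and $\Sigma^1_1$. The same is true with $\mathbb N^d$ in place of $\mathbb Z^d$.

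**Proof:** The set $C(\mathrm S)$ is a projection of the solution set of a computable list of linear inequalities. It is therefore convex and $\Sigma^1_1$.

For the converse we may take $d=3$, since further coordinates can be ignored. We construct one system which is consistent on $\mathbb Z^3$ when $\xi\in C$, and whose consistency on $\mathbb N^3$ implies $\xi\in C$. This proves both assertions.

*The system.* Start from the system of Section 2. Let $\pi_1=2,\pi_2,\dots,\pi_D$ be the first $D$ primes. Write $\pi^q=\prod_i\pi_i^{q_i}$, as in the usual coding of counters [13]. The point $q\in\mathbb Z^D$ will correspond to the slope $s/n=\pi^{-q}$.

Take an unknown $M$ invariant under all translations. For each $a$, take an unknown $F_a(s,n)$ independent of $t$. For each pair $(a,g)$ occurring in (12), take an unknown $F_{a,g}(t,n)$ independent of $s$. Impose

$$(17)\qquad \big[\pm(F_{a,g}-F_a);\ (1,\pi^g,0),\ (0,0,1)\big]\qquad\text{for each such pair},$$

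$$(18)\qquad \Big[\sum_{a,g}c_{a,g}F_{a,g};\ (1,0,0),\ (0,0,1)\Big]\qquad\text{for each inequality (12)}.$$

For each anchor $f_a(q)=\ell(\xi,M)$, write $\pi^{-q}=\alpha/\beta$ with positive integers $\alpha,\beta$, and impose

$$(19)\qquad \big[\pm(F_a-\ell(\xi,M));\ (1,0,0),\ (0,\alpha,\beta)\big].$$

Both signs are imposed in (17) and (19), and each bracket has its own auxiliary unknowns.

Finally, let $F_Z$ be the $F_a$ belonging to $Z$. Take four more unknowns $W,Y,U,V$, and impose

$$(20)\qquad \begin{aligned}&F_Z\le W,\qquad W\le Y,\qquad W\le U+V,\\ &W(t,s,n)-2W(t,s+1,n)+W(t,s+2,n)\ge0,\\ &Y(t,s+1,n+1)=Y(t,s,n),\\ &U(t+1,s,n)=\tfrac12U(t,s,n),\qquad U(t,s,n+1)=U(t,s,n),\\ &V(t,s,n+1)=\tfrac12V(t,s,n).\end{aligned}$$

These conditions form a finite system of the type (S).

*Consistency on $\mathbb N^3$ implies $\xi\in C$.* Put

$$f^m_a(q)=F_a(\pi^{-q}m!,\ m!)$$

when $\pi^{-q}m!$ is an integer, and $f^m_a(q)=0$ otherwise. For each fixed $q$ the first case applies for all large $m$.

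By (17) and Lemma 4(a),

$$\sup_{t\ge0}\,|F_{a,g}(t,n)-F_a(\pi^gt,n)|\to0\qquad(n\to\infty).$$

Use this together with (18), at $n=m!$ and $t=\pi^{-q}n$. Since $\pi^gt=\pi^{-(q-g)}n$, we obtain

$$\liminf_{m\to\infty}\sum_{a,g}c_{a,g}f_a^m(q-g)\ge0 .$$

By (19), $F_a(j\alpha,j\beta)\to\ell(\xi,M)$ as $j\to\infty$, so the anchors also hold in the limit.

It remains to check (13). Let $r=2^{-i}$ with $i\ge0$, and suppose $rn$ is an integer. By (20), $W$ is convex in $s$. Hence, for every $t\ge0$,

$$\begin{aligned}F_Z(rn,n)&\le(1-r)W(t,0,n)+rW(t,n,n)\\ &\le 2^{-t}|U(0,0,0)|+2^{-n}|V(t,0,0)|+rY(t,0,0).\end{aligned}$$

Given $\varepsilon$, fix $t$ so that the first term is at most $\varepsilon$, and let $n=m!\to\infty$. This gives (13) with $\kappa=Y(t,0,0)$. By Lemma 3, $\xi\in C$.

*If $\xi\in C$, the system is consistent on $\mathbb Z^3$.* Take $M$, $x$ and $f^R$ from Lemma 2. Let $\Omega_R\subset\mathbb Z^D$ be a finite set containing the anchor points, the support of $f^R$, and the translates of this support by the offsets $g$. Define

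$$\varphi^R_q(y)=\Big(1-\frac{|\log(\pi^qy)|}{\delta_R}\Big)^+\quad(y>0),\qquad\qquad\varphi^R_q(y)=0\quad(y\le0).$$

The numbers $\pi^q$ are distinct, so we can choose $0<\delta_R\le\log2$ such that the functions $\varphi_q^R$, $q\in\Omega_R$, have disjoint supports. Put

$$\Phi_a^R(y)=\sum_qf^R_a(q)\,\varphi^R_q(y).$$

These functions have a common Lipschitz constant $L_R$ on $\mathbb R$, and $\Phi_a^R(\pi^{-q})=f_a^R(q)$ for $q\in\Omega_R$.

We have $\varphi_q^R(\pi^gy)=\varphi^R_{q+g}(y)$. Therefore, for every real $y$,

$$(21)\qquad \sum_{a,g}c_{a,g}\Phi_a^R(\pi^gy)=\sum_{q\in\Omega_R}\varphi^R_q(y)\sum_{a,g}c_{a,g}f^R_a(q-g)\ \ge\ -\varepsilon_R ,$$

because at most one $q$ contributes.

Choose $R(n)\to\infty$ so slowly that $L_{R(n)}/n\to0$. For $n\ge1$ set

$$F_a(s,n)=\Phi_a^{R(n)}(s/n),\qquad F_{a,g}(t,n)=\Phi_a^{R(n)}(\pi^gt/n),$$

and let both be zero for $n\le0$. We verify the hypothesis of Lemma 4(b) for each bracket. For $n\le0$ every bracketed expression is constant, so only $n\ge1$ needs attention.

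For (17), we have

$$|F_{a,g}(t,n)-F_a(s,n)|\le|\pi^gt-s|\,L_{R(n)}/n ,$$

and $\pi^gt-s$ is unchanged by both translations in the bracket. For (18), use (21). For (19), Lemma 2(i) gives, for all large $n$,

$$|F_a(s,n)-\ell(\xi,M)|\le|s-\alpha n/\beta|\,L_{R(n)}/n ,$$

and $s-\alpha n/\beta$ is again unchanged by both translations. In every case the first translation fixes $n$ and the second increases it. Thus (17)–(19) can be satisfied.

For (20), Lemma 2(iii) and the bound $\delta_R\le\log2$ give

$$\Phi^R_Z(y)\le\sup\{|x(i)|:\ i\ge0,\ 2^{-i}\le2y\}\qquad(y>0).$$

The right side is independent of $R$, is bounded, and tends to zero with $y$. So for each $t\in\mathbb Z$ there is a $\kappa_t\ge0$ with $\Phi_Z^R(y)\le2^{-t}+\kappa_t|y|$ for all $R$ and all real $y$. Put

$$W(t,s,n)=\begin{cases}2^{-t}+\kappa_t|s|/n,&n\ge1,\\0,&n\le0,\end{cases}\qquad Y=2^{-t}+\kappa_t(1+|s-n|),\qquad U=2^{1-t}.$$

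Then $W$ is convex in $s$, and $F_Z\le W\le Y$. For fixed $t$ and $s$, the inequality $W>U$ holds for only finitely many $n$. Formula (16), with $W$ in place of $E$ and $v=(0,0,1)$, therefore defines a finite $V$. All of (20) now holds.

Q.E.D.

**Corollary 1:** There is a single stationary system on $\mathbb Z^3$, with $k=2$, which has the following properties.

(a) The set of $e\in\mathbb N$ for which it is consistent at $\xi=(e,e^2)$ is $\Sigma^1_1$-complete. In particular, consistency of stationary systems with rational right-hand sides is undecidable.

(b) There is no complete separable metric space $\mathcal Y$, with a Borel set $\mathcal D\subseteq\mathbb R^2\times\mathcal Y$, such that the system is inconsistent at $\xi$ exactly when $(\xi,y)\in\mathcal D$ for some $y$.

(c) For some $e\in\mathbb N$ it is consistent at $(e,e^2)$, but no solution there is bounded in norm by a computable function $h:\mathbb Z^3\to\mathbb N$.

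**Proof:** Let $J\subseteq\mathbb R$ be the union of a $\Sigma^1_1$-complete subset of $\mathbb N$ and a $\Sigma^1_1$ subset of $[-2,-1]$ whose complement is not analytic. Such sets are standard [14]. Apply Theorem 1 to the convex $\Sigma^1_1$ set

$$C=\{\xi\mid\xi_2>\xi_1^2\}\ \cup\ \{(z,z^2)\mid z\in J\}.$$

This gives (a). A set $\mathcal D$ as in (b) would make the complement of $C$ analytic, and hence also that of $J$.

For (c), compactness shows that a solution bounded by $h$ exists exactly when every finite subsystem has such a solution. Hence the set of $e$ admitting a computably bounded solution is arithmetical. By (a), it is a proper subset of $J\cap\mathbb N$.

Q.E.D.

Part (b) excludes, for example, every alternative system whose unknowns are countably many multipliers and whose conditions are countably many statements about finite sums, convergent series, or iterated limits of sequences.

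## Section 4: Relationship to the Limiting Lagrangean

List the scalar unknowns of (P) computably as $x_1=\xi,x_2,x_3,\dots$. By a *form* we mean a real affine function of finitely many of them. The constraints are a computable list of rational forms which are required to be nonnegative.

For a convex cone $K$ of forms, put

$$K'=\{c\mid\text{for some form }w,\ \ c+\theta w\in K\text{ for all }0<\theta\le1\}.$$

This is a convex cone containing $K$. In this notation, the results of Jeroslow and Blair read as follows.

**Lemma 5:** ([9, Theorems 1 and 2], [3]) Let $K$ be a convex cone of forms on $\mathbb R^m$ containing the constant $1$, and let $S$ be the set where all its members are nonnegative. If $S\ne\emptyset$, every form on $\mathbb R^m$ that is nonnegative on $S$ lies in $K'$. If $S=\emptyset$, then $-1\in K'$.

Let $K_0$ be the cone spanned by the constraints and the constant $1$. For ordinals $\alpha>0$ put

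$$K_\alpha=\Big(\bigcup_{\beta<\alpha}K_\beta\Big)',$$

and for all $\alpha$ put

$$v_\alpha=\sup\{\gamma\mid\xi-\gamma\in K_\alpha\}.$$

By induction, every member of $K_\alpha$ is nonnegative at every solution, so $v_\alpha\le v(P)$. The number $v_0$ is the value of the ordinary Lagrangean dual with finitely many nonzero multipliers. The number $v_1$ is the bound given by Jeroslow's limiting inequality, and $v_\alpha$ allows $\alpha$ nested limits.

Recall that an ordinal is *computable* if it is the order type of a computable well-ordering of a set of integers.

**Theorem 2:** (a) If a stationary program (P) is consistent, then

$$v(P)=\sup\{v_\alpha\mid\alpha\text{ computable}\}.$$

If it is inconsistent, then $-1\in K_\alpha$ for some computable $\alpha$.

(b) There is a stationary program on $\mathbb Z^3$, with a finite and attained value, such that $v_\alpha<v(P)$ for every computable $\alpha$.

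**Proof:** (a) If $v(P)=-\infty$ there is nothing to prove. Otherwise fix a rational $\gamma<v(P)$ in the consistent case, and put $\gamma=+\infty$ in the inconsistent case. For a nonempty sequence $\sigma=(N_1,\dots,N_m)$ of positive integers, define the open set

$$O_\sigma=\{x\in\mathbb R^m\mid x_1<\gamma,\ \ |x_i|<N_i\text{ for }i\le m\}.$$

Let $\mathcal T$ consist of the empty sequence and those $\sigma$ for which the first $m$ constraints have a solution with $(x_1,\dots,x_m)\in O_\sigma$. This is a computable tree. By compactness, an infinite branch would give a solution of all the constraints with $\xi\le\gamma$, and there is none.

We can therefore assign rank $0$ to the sequences outside $\mathcal T$, and to each node of $\mathcal T$ the least ordinal exceeding the ranks of its one-step extensions. The rank $\alpha$ of the root is computable, as for any computable tree without infinite branches [14].

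We claim that, if $\sigma$ has length $m\ge1$ and rank $\rho$, then at each point of $O_\sigma$ some form of $K_\rho$ in $x_1,\dots,x_m$ is negative. For $\sigma\notin\mathcal T$, this follows by Fourier–Motzkin elimination from the first $m$ constraints.

For $\sigma\in\mathcal T$, let $S\subseteq\mathbb R^{m+1}$ be the set defined by those forms of $\bigcup_{\beta<\rho}K_\beta$ which involve only $x_1,\dots,x_{m+1}$. By induction $S$ misses every $O_{\sigma N}$, and so it misses $O_\sigma\times\mathbb R$. If $S$ is empty, Lemma 5 gives $-1\in K_\rho$.

If $S$ is not empty, then, since $O_\sigma$ is open, each of its points lies outside the closure of the projection of $S$ to $\mathbb R^m$. Some form in $x_1,\dots,x_m$ is thus negative at that point and nonnegative on $S$. By Lemma 5 this form lies in $K_\rho$, which proves the claim.

Apply the claim to the sequences of length one. It shows that the forms of $\bigcup_{\beta<\alpha}K_\beta$ in $\xi$ alone define a set missing $(-\infty,\gamma)$. In the inconsistent case this set is empty, and Lemma 5 gives $-1\in K_\alpha$. In the consistent case it is nonempty, and Lemma 5 gives $\xi-\gamma\in K_\alpha$. As $\gamma<v(P)$ was an arbitrary rational, (a) follows.

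(b) Choose $J\subseteq\mathbb N$ which is not $\Sigma^1_1$ but whose complement is, and put $v=\sum_{i\in J}4^{-i}$. We have $\xi\ge v$ exactly when some set $J'\supseteq J$ satisfies $\sum_{i\in J'}4^{-i}\le\xi$. The condition $J'\supseteq J$ says that each integer lies in $J'$ or in the complement of $J$, so it is $\Sigma^1_1$. Hence $[v,\infty)$ is $\Sigma^1_1$, and Theorem 1 gives a program with $C(\mathrm S)=[v,\infty)$.

Fix a computable $\alpha$. By convexity, it is enough to use the values $\theta=2^{-j}$, $j\ge0$, in the definition of $K'$. Induction on the ordinals then shows that $c\in K_\alpha$ exactly when $c$ occurs in a countable list of forms, labelled by ordinals at most $\alpha$, in which every entry $c_i$ has one of two properties:

- $c_i$ is a finite nonnegative combination of the constraints and $1$; or
- for some form $w_i$, all the forms $c_i+2^{-j}w_i$ occur in the list with smaller labels.

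Represent the labels in a fixed computable well-ordering. The list, its multipliers and the forms $w_i$ are then coded by a real sequence, subject to an arithmetical condition. Therefore

$$\Lambda=\{\gamma\in\mathbb Q\mid\xi-\gamma\in K_\alpha\}$$

is $\Sigma^1_1$.

Suppose that $v_\alpha=v$, so that $\sup\Lambda=v$. For $I\subseteq\{0,\dots,i\}$, let $\Delta_{i,I}$ be the closed interval of length $4^{-i}/3$ with left endpoint $\sum_{j\in I}4^{-j}$. For fixed $i$ these intervals are at least $\frac23 4^{-i}$ apart, and $v$ lies in the one with $I=J\cap\{0,\dots,i\}$.

It follows that $i\in J$ exactly when there are rationals $\gamma\in\Lambda$ and $\gamma'\in[v,\infty)$, with $\gamma'-\gamma<4^{-i-1}$, such that $[\gamma,\gamma']$ meets some $\Delta_{i,I}$ with $i\in I$. This is a $\Sigma^1_1$ description of $J$, a contradiction.

Q.E.D.

We close with two remarks. First, in the systems built for Theorem 1, every finite subsystem is consistent at every $\xi$. To see this, let each $E$ in (15) be a large constant, let the accompanying $U$ be a large multiple of $2^{-\lambda(p)}$, and set all other unknowns to zero. Thus the ordinary Lagrangean yields no restriction at all on $\xi$, and all the information about $C$ is carried by limits.

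Second, the construction uses one coordinate for the scale and two more to compare a function with its dilate. We do not know whether a coordinate can be saved. Consistency is NP-complete on $\mathbb N$ [15] and $\Sigma^1_1$-complete on $\mathbb N^3$ and $\mathbb Z^3$. We leave its status in dimension two open.
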